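# Minimum Buffer Length for Anytime Control of Linear Plants over Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic term, how long the command buffers of a wireless networked control system must be. The plant is linear, and the two channels and the processor are driven by a finite Markov chain. Transmissions are acknowledged, and an empty actuator buffer gives zero input. Let $h$ be the entropy of the $n$ unstable modes. Let $I$ be the smaller of the exponential decay rates of processor outages and of controller–actuator outages. For a single-input plant that meets the usual spectral-radius condition with a fixed margin, the shortest buffers that keep the $q$th moment of the state bounded have length $qh/I+O(\log n)$, for every $q>0$. The lower bound holds for all causal algorithms. The upper bound assumes that an available processor or channel can handle a whole sequence in one slot, and that simultaneous outages of the two decay at a rate larger than $I$. We also give the formula for any number of inputs.

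**Index Terms:** Anytime control, control over communications, packetized predictive control, Markov fading channels, topological entropy.

## I. Introduction

A controller that may lose its processor or its link to the actuator can prepare commands in advance and store them. This idea underlies packetized predictive control [1], [2] and sequence-based anytime control [3], [4]. Liu, Quevedo, Li and Vucetic [5] combined the two. Their system has correlated Markov channels on both sides of the controller, Markovian computational resources, and buffers at both the controller and the actuator. They derived sufficient stability conditions for a given control law and given buffers, and left the design of optimal sequences open.

For linear plants with independent dropouts of probability $p$, the two extreme buffer lengths are well understood. Let $\rho$ be the spectral radius of the plant and $h=\sum_{|\lambda_i|\ge1}\log|\lambda_i|$ its entropy. Without buffering, a single-input plant is mean-square stabilizable exactly when $pe^{2h}<1$ [6], [7]. If one packet can bring the state to zero, the condition becomes $p\rho^2<1$ [7]. Conditions of the second type are also known for estimation over Markov channels [8].

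Between these extremes, optimal sequence-based LQG controllers were derived for independent losses and delays in [9], [10]. The closest work to ours is that of Fischer, Dolgov and Hanebeck [11]. They give separate sufficient conditions for bounded and unbounded LQG cost, and bounds on the minimal sequence length. Jump linear system theory provides numerical mean-square tests for a given buffer length [12]. Recent work on packetized control addresses safety [13] and bandwidth [14].

*Motivation.* The data-rate theorem [15] tells a designer how many bits a plant needs. To our knowledge there is no comparable law for the number of buffered commands over a network with memory. Such a law should say which features of the plant and of the network set the buffer length. It requires a converse that covers every way of computing sequences, and a sequence design that meets the converse.

*Novelty and contributions.* We prove such a law for linear plants in the dual-channel-dual-buffer architecture of [5]. For a single input, the minimum length for a bounded $q$th moment is

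$$
\Lambda^\star=\frac{q\,h}{I}+O(\log 2n),\tag{1}
$$

where $I$ is the smaller of the outage exponents of the processor and of the controller–actuator channel. The plant must satisfy the spectral-radius condition in Assumption 1 with a fixed margin.

- Theorem 1 gives the lower bound, for every causal algorithm and any number of inputs. Corollary 1 transfers it to nonlinear plants through their linearization.
- Theorem 2 gives the matching upper bound. It assumes that a sequence can be computed or sent in one available slot, and that joint outages of processor and channel have exponent larger than $I$.
- Theorem 3 approaches the leading term with large but plant-independent numbers of commands per slot, provided that sequences can be reassembled from fragments.

Under these assumptions, the leading term does not depend on the sensor channel or on the correlation among the three resources. It depends on the memory of the network only through $I$.

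Section II describes the system. Section III proves the two bounds. Section IV treats bounded rates and nonlinear plants, and Section V concludes.

*Notation:* Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\lambda_{\max}$ is the spectral radius. For $\mathbf X\succeq0$ and a subspace $\mathcal K$, we write $|\mathbf y|_{\mathbf X}=(\mathbf y^\top\mathbf X\mathbf y)^{1/2}$ and $\operatorname{dist}_{\mathbf X}(\mathbf y,\mathcal K)=\min_{\mathbf k\in\mathcal K}|\mathbf y-\mathbf k|_{\mathbf X}$.

## II. Anytime Control of a Linear Plant with Two Channels and Two Buffers

Fix $q>0$ and consider the plant

$$
\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf G\mathbf u(t)+\mathbf w(t),\qquad \mathbf u(t)\in\mathbb R^m. \tag{2}
$$

The noise is any given process that is independent of the network and has $\sup_t\mathsf E|\mathbf w(t)|^q<\infty$. The case $\mathbf w\equiv\mathbf 0$ is allowed.

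### A. Markov Channels and Processor

As in [5], $\gamma'(t)$ and $\gamma(t)$ indicate success on the sensor–controller (S-C) and controller–actuator (C-A) channels. In slot $t$, the processor can generate $N(t)$ commands and a C-A packet can carry $B(t)$ commands. Computation is counted in commands generated, and state prediction is not charged separately.

All four quantities are functions of an irreducible Markov chain $Z(t)$ with $S$ states and transition matrix $\mathbf P$. This allows correlation in time and among the resources. The outage sets

$$
\mathcal O_s=\{\gamma'=0\},\qquad \mathcal O_p=\{N=0\},\qquad \mathcal O_a=\{\gamma B=0\}
$$

are assumed to be proper subsets of the state space.

For a proper subset $\mathcal O$, let $\sigma(\mathcal O)<1$ be the spectral radius of the corresponding principal submatrix of $\mathbf P$, with $\sigma(\emptyset)=0$. By the Jordan form, for each positive $\bar\sigma\ge\sigma(\mathcal O)$ there is $c\ge1$ such that

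$$
\mathsf{Prob}[Z(s+1),\dots,Z(s+k)\in\mathcal O\mid Z(s)]\le c\,(k+1)^S\bar\sigma^k,\quad k\ge0. \tag{3}
$$

We define

$$
\sigma=\max\{\sigma(\mathcal O_p),\sigma(\mathcal O_a)\},\qquad I=-\log\sigma,\qquad \beta=I/q .
$$

We assume $\sigma>0$, so that outages can be arbitrarily long. A *network constant* is a number that depends only on $\mathbf P$, the outage sets and $q$.

### B. Protocols with Dual Buffers

Both buffers are shift registers of length $\Lambda$, initially zero. In slot $t$, their entries are commands for slots $t,\dots,t+\Lambda-1$. A slot has four phases.

1. If $\gamma'(t)=1$, the controller receives $\mathbf x(t)$.
2. The controller writes at most $N(t)$ entries of its buffer.
3. It sends at most $B(t)$ entries. If $\gamma(t)=1$, they are copied to the same positions of the actuator's buffer. The outcome is acknowledged.
4. The actuator applies its first entry. Both buffers shift and append a zero.

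Entries may be erased at any time. A *protocol* is any causal, possibly randomized, rule for these choices.

A nonzero command must have been both computed and received during the last $\Lambda$ slots. Hence every protocol has the following property for $\mathcal O=\mathcal O_p$ and for $\mathcal O=\mathcal O_a$:

$$
Z(t-\Lambda+1),\dots,Z(t)\in\mathcal O\quad\Longrightarrow\quad\mathbf u(t)=\mathbf 0. \tag{4}
$$

**Definition 1.** A protocol is *stabilizing* if $\sup_t\mathsf E|\mathbf x(t)|^q<\infty$ for all $\mathbf x(0)$ and $Z(0)$. The least $\Lambda$ for which one exists is $\Lambda^\star$.

**Assumption 1.** The pair $(\mathbf A,\mathbf G)$ is stabilizable, and $\rho=\lambda_{\max}(\mathbf A)\ge1$ satisfies $\rho^q\max\{\sigma,\sigma(\mathcal O_s)\}<1$.

This is the usual spectral-radius condition. It reflects the fact that noise entering at the start of a $k$-slot outage grows like $\rho^k$ before any command can respond to it, however long the buffers are.

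A change of coordinates separates the modes inside the unit circle. They play no role in the converse. Our protocols keep $\mathsf E|\mathbf u(t)|^q$ bounded, so these modes also have bounded $q$th moments. We therefore assume from now on that $\mathbf x\in\mathbb R^n$, that all eigenvalues of $\mathbf A$ have modulus at least one, and that $(\mathbf A,\mathbf G)$ is controllable. Then $h=\log|\det\mathbf A|$.

### C. The Critical Horizon

The states that $j$ commands can bring to zero form the subspace

$$
\mathcal K_j=\operatorname{range}[\mathbf A^{-1}\mathbf G,\dots,\mathbf A^{-j}\mathbf G],
$$

and we put $\mathcal K_j=\{\mathbf 0\}$ for $j\le0$. Let $\mathcal W$ range over the $\mathbf A$-invariant subspaces other than $\mathbb R^n$. For the quotient $\mathbb R^n/\mathcal W$, let

- $n(\mathcal W)$ be its dimension;
- $h(\mathcal W)$ be the logarithm of the absolute determinant of the map induced by $\mathbf A$;
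- $r_j(\mathcal W)$ be the dimension of the image of $\mathcal K_j$.

Clearly $0\le h(\mathcal W)\le\min\{h,\,n(\mathcal W)\log\rho\}$. By controllability, $r_j(\mathcal W)$ increases strictly with $j$ until it reaches $n(\mathcal W)$.

**Definition 2.** For $b>\log\rho$, the *critical horizon* is

$$
\ell(b)=\min\{j\ge1:\ h(\mathcal W)<b\,r_j(\mathcal W)\ \text{ for all }\mathcal W\}.
$$

Since $\min\{j,n(\mathcal W)\}\le r_j(\mathcal W)\le mj$, we have

$$
\lfloor h/(mb)\rfloor+1\le\ell(b)\le\lfloor h/b\rfloor+1 . \tag{5}
$$

In particular, $\ell(\beta)=\lfloor qh/I\rfloor+1$ for a single input.

## III. Minimum Buffer Length of the Anytime Control System

We first construct quadratic forms adapted to a horizon $j$. We then use them to prove the necessary condition and the sufficient condition.

### A. Extremal Quadratic Forms

Fix $j\ge1$ and $p\in(0,1)$. Here $p$ is a free parameter, not a probability of the network. For $\mathbf X\succeq0$, define $\mathcal R(\mathbf X)$ by

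$$
\mathbf y^\top\mathcal R(\mathbf X)\mathbf y=p\,|\mathbf A\mathbf y|_{\mathbf X}^2+(1-p)\operatorname{dist}_{\mathbf X}(\mathbf A\mathbf y,\mathcal K_j)^2. \tag{6}
$$

Let

$$
\theta=\max_{\mathcal W}\big(e^{2h(\mathcal W)}p^{\,r_j(\mathcal W)}\big)^{1/n(\mathcal W)},
$$

where the maximum is over finitely many distinct values.

**Lemma 1.**

(a) For every $\theta'>\theta$ there is $\mathbf X\succ0$ with $\mathcal R(\mathbf X)\preceq\theta'\mathbf X$.

(b) There is $\mathbf X\succeq0$ with $\operatorname{tr}\mathbf X=1$ and $\mathcal R(\mathbf X)\succeq\theta\mathbf X$.

*Proof.* See Appendix A. ∎

The map (6) is a homogeneous version of the modified Riccati map of [7]. The proof combines a determinant identity with a standard perturbation argument from nonlinear Perron–Frobenius theory [16].

**Lemma 2.** Let $\mathbf X$ be as in Lemma 1(b), and put $V_a(\mathbf x)=\operatorname{dist}_{\mathbf X}(\mathbf x,\mathcal K_{j-a})^2$ for integers $a\ge0$. Let $\mathbf y=\mathbf A\mathbf x+\mathbf G\mathbf u$, where $\mathbf u$ is arbitrary if $a<j$ and zero if $a\ge j$. Then

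$$
pV_{a+1}(\mathbf y)+(1-p)V_0(\mathbf y)\ge\theta V_a(\mathbf x).
$$

*Proof.* Choose $\mathbf k\in\mathcal K_{j-a-1}$ with $V_{a+1}(\mathbf y)=|\mathbf y-\mathbf k|^2_{\mathbf X}$. Since $\mathbf k\in\mathcal K_j$, we have $V_0(\mathbf y)=V_0(\mathbf y-\mathbf k)$. The left side therefore equals $\tilde{\mathbf x}^\top\mathcal R(\mathbf X)\tilde{\mathbf x}$, where

$$
\tilde{\mathbf x}=\mathbf x+\mathbf A^{-1}(\mathbf G\mathbf u-\mathbf k)\in\mathbf x+\mathcal K_{j-a}.
$$

This is at least $\theta|\tilde{\mathbf x}|_{\mathbf X}^2\ge\theta V_a(\mathbf x)$. ∎

### B. The Necessary Buffer Length

**Theorem 1.** Let $\mathcal O$ be a set of network states with $\sigma(\mathcal O)=e^{-qb}$, where $\log\rho<b<\infty$. There is a constant $D$, depending only on $\mathbf P$, $\mathcal O$ and $q$, with the following property. If

$$
\Lambda\le\ell(b)-D\log 2n,
$$

then there is an initial state for which $\mathsf E|\mathbf x(t)|^q$ grows exponentially under every causal input that satisfies (4).

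In particular, under Assumption 1, $\Lambda^\star>\ell(\beta)-D\log2n$ for a network constant $D$.

*Proof.* We let an adversary observe the plant and force outages. We then show that the growth it causes exceeds the likelihood ratio of its interventions.

*Step 1: Forcing an outage.* Choose $\mathcal O_0\subseteq\mathcal O$ whose submatrix is irreducible with spectral radius $e^{-qb}$, and let $\phi>0$ be its right Perron vector. Define a transition matrix $\hat{\mathbf P}$ as follows. Outside $\mathcal O_0$, it moves one step along a shortest path to $\mathcal O_0$. Inside, it is the Doob transform

$$
\hat P_{z,z'}=e^{qb}P_{z,z'}\,\phi_{z'}/\phi_z,\qquad z,z'\in\mathcal O_0 .
$$

Under $\hat{\mathbf P}$, the chain enters $\mathcal O_0$ within $S$ steps and stays there. The ratios of $\phi$ telescope. Hence the likelihood ratio of any $k$ consecutive $\hat{\mathbf P}$-steps with respect to $\mathbf P$ is at most $c_0e^{qbk}$, where $c_0\ge1$ depends only on $\mathbf P$ and $\mathcal O$.

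*Step 2: Parameters.* Put $p=e^{-2b}$, $\mu=e^{b/n}$ and $\varepsilon=1-1/\mu$. Let $d$ be the least integer with

$$
c_0e^{-qbd}\le\varepsilon^q, \tag{7}
$$

and let $j=\Lambda+d+S$. Since $1/\varepsilon\le1+n/b$, we have $d=O(\log 2n)$. For a suitable $D$, the hypothesis therefore gives $j+1<\ell(b)$.

By Definition 2, some $\mathcal W$ has $h(\mathcal W)\ge b\,r_{j+1}(\mathcal W)$. Since $h(\mathcal W)<b\,n(\mathcal W)$, this rank is not full, and so $r_{j+1}(\mathcal W)\ge r_j(\mathcal W)+1$. It follows that $\theta\ge\mu^2$.

Take $\mathbf X$ and $V_a$ from Lemma 2. The function $V_0$ is not identically zero. Otherwise $p\mathbf A^\top\mathbf X\mathbf A=\mathcal R(\mathbf X)\succeq\mathbf X$, which contradicts $p\rho^2<1$.

*Step 3: The adversary.* Define the weights

$$
g_a=1-\varepsilon+\varepsilon(\mu p)^{-a},\qquad \tilde g_a=1-\varepsilon+\varepsilon^2(\mu p)^{-a}.
$$

They satisfy $g_0=1$ and

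$$
p\,g_{a+1}+(1-p)\tilde g_a\le g_a,\qquad g_a\ge\tilde g_a\ge\mu^{-(a+1)}\max\{1,\varepsilon^2p^{-a}\}. \tag{8}
$$

The adversary keeps a counter with $a(0)=0$. In slot $t$, write $a=a(t)$ and $\mathbf y=\mathbf A\mathbf x(t)+\mathbf G\mathbf u(t)$. If

$$
V_0(\mathbf y)\ge\mu^2\,\frac{\tilde g_a}{g_a}\,V_a(\mathbf x(t)), \tag{9}
$$

it sets $a(t+1)=0$. Otherwise it sets $a(t+1)=a+1$. It then draws $Z(t+1)$ from $\hat{\mathbf P}$ if $a(t+1)>d$, and from $\mathbf P$ if not.

Given the noise and the protocol's randomization, $a(t+1)$ is a function of $Z(0),\dots,Z(t)$. The rule thus defines a new probability law under which the noise keeps its distribution. Let $\hat{\mathsf E}$ be its expectation, and let $L(t)$ be its likelihood ratio with respect to the true law up to slot $t$.

Under the new law, $a(t)\ge d+S$ implies $Z(t)\in\mathcal O$. By (4), $a(t)\ge j$ then implies $\mathbf u(t)=\mathbf 0$. Lemma 2 therefore applies in every slot. Together with (8), it shows that whenever (9) fails,

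$$
V_{a+1}(\mathbf y)\ge\mu^2\,\frac{g_{a+1}}{g_a}\,V_a(\mathbf x(t)). \tag{10}
$$

*Step 4: Growth against likelihood.* Split the slots $0,\dots,t$ into cycles, each starting where the counter is zero. Let $a_1,\dots,a_k$ be the last counter values of the cycles, so that $\sum_i(a_i+1)=t+1$. Let $M(t)^2$ be the product of the factors in (9) or (10) over the first $t$ steps. Telescoping and (8) give

$$
M(t)^2=\mu^{2t}\,\tilde g_{a_1}\cdots\tilde g_{a_{k-1}}\,g_{a_k}\ge\mu^{t-1}\prod_{i=1}^k\max\{1,\varepsilon^2e^{2ba_i}\}.
$$

A cycle with $a_i\le d$ contributes the factor one to $L(t)$. By Step 1 and (7), any other cycle contributes at most $c_0e^{qb(a_i-d)}\le\varepsilon^qe^{qba_i}$. Consequently,

$$
M(t)\ge\mu^{(t-1)/2},\qquad M(t)^q\ge\mu^{q(t-1)/2}L(t). \tag{11}
$$

Let $v(t)=V_{a(t)}(\mathbf x(t))^{1/2}$. Each $V_a^{1/2}$ is a seminorm bounded by $|\cdot|$. Thus (9) and (10) give $v(t+1)\ge v(t)M(t+1)/M(t)-|\mathbf w(t)|$, and hence

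$$
|\mathbf x(t)|\ge v(t)\ge M(t)\Big(v(0)-\sum_{s\ge0}\mu^{-s/2}|\mathbf w(s)|\Big).
$$

The series is finite almost surely. Since $V_0\not\equiv0$, we can choose $\mathbf x(0)$, independently of the input rule, so that the bracket is at least one with probability at least $1/2$. By (11),

$$
\mathsf E|\mathbf x(t)|^q\ge\hat{\mathsf E}\big[\,|\mathbf x(t)|^q/L(t)\,\big]\ge\tfrac12\mu^{q(t-1)/2}.
$$

For the last assertion, take for $\mathcal O$ whichever of $\mathcal O_p$ and $\mathcal O_a$ attains $\sigma$. ∎

**Remark 1.** The proof uses only causality in $Z$ and property (4). It allows the controller to know the plant state, the network state and the entire noise sequence. It also covers an actuator with unlimited memory and computing power, if a timeout sets its output to zero $\Lambda$ slots after the last reception.

### C. A Sufficient Buffer Length

The sequences of [3]–[5] follow the predicted closed loop and then stop. We add a tail of about $\ell(\beta)$ commands, which prepares the plant for the outage that may follow.

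Fix $b>\log\rho$, and put

$$
j=\ell(b)+1,\qquad \eta=\tfrac12\min\{b-\log\rho,\ b/n\},\qquad\omega=q\eta/4 .
$$

**Lemma 3.** There are a norm on $\mathbb R^n$ and a projection $\boldsymbol\Pi$ with kernel $\mathcal K_j$ such that, in the induced matrix norm,

$$
\|\mathbf A\boldsymbol\Pi\|\le e^{-\eta},\qquad\|\mathbf A\|\le e^{b-\eta}.
$$

*Proof.* Take $p=e^{-2b}$. If $r_j(\mathcal W)=n(\mathcal W)$, then

$$
h(\mathcal W)-b\,r_j(\mathcal W)\le-(b-\log\rho)\,n(\mathcal W).
$$

Otherwise $r_j(\mathcal W)\ge r_{j-1}(\mathcal W)+1$, and the same difference is less than $-b$. Hence $\theta\le e^{-4\eta}$, and Lemma 1(a) gives $\mathbf X\succ0$ with $\mathcal R(\mathbf X)\preceq e^{-2\eta}\mathbf X$.

Let $\boldsymbol\Pi$ be the $\mathbf X$-orthogonal projection with kernel $\mathcal K_j$. The form (6) dominates both $|\boldsymbol\Pi\mathbf A\mathbf y|^2_{\mathbf X}$ and $p|\mathbf A\mathbf y|^2_{\mathbf X}$. The claim follows with $\|\mathbf y\|=|\mathbf A^{-1}\mathbf y|_{\mathbf X}$. ∎

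The range of $\boldsymbol\Pi-\mathbf I$ is $\mathcal K_j$, so there are gains $\mathbf F_0,\dots,\mathbf F_{j-1}$ with $\sum_i\mathbf A^{-i-1}\mathbf G\mathbf F_i=\boldsymbol\Pi-\mathbf I$. A *plan* is a sequence $\boldsymbol\zeta(t)\in\mathbb R^n$ that vanishes for $t<0$. It determines the commands

$$
\mathbf u(t)=\sum_{i=0}^{j-1}\mathbf F_i\,\boldsymbol\zeta(t-i). \tag{12}
$$

As in Artstein's reduction of input delays [17], we add to the state the effect of the commands that are still outstanding:

$$
\mathbf z(t)=\mathbf x(t)+\sum_{s<t}\ \sum_{i=t-s}^{j-1}\mathbf A^{t-s-i-1}\mathbf G\mathbf F_i\,\boldsymbol\zeta(s). \tag{13}
$$

Substitution into (2) gives

$$
\mathbf z(t+1)=\mathbf A\mathbf z(t)+\mathbf A(\boldsymbol\Pi-\mathbf I)\boldsymbol\zeta(t)+\mathbf w(t). \tag{14}
$$

The choices $\boldsymbol\zeta(t)=\mathbf z(t)$ and $\boldsymbol\zeta(t)=\mathbf 0$ produce the two matrices of Lemma 3.

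The actuator initially follows the zero plan. A *revision* is prepared in a slot $s$ and has a window $[t_1,t_2)$ with $t_1\ge s$. It changes the actuator's current plan as follows.

- For $t<t_1$, it keeps $\boldsymbol\zeta(t)$.
- For $t_1\le t<t_2$, it recursively sets $\boldsymbol\zeta(t)$ to the noise-free prediction of $\mathbf z(t)$ from the last received measurement. If there is none, the prediction starts from a zero initial state.
- For $t\ge t_2$, it sets $\boldsymbol\zeta(t)=\mathbf 0$.

By (12), a revision changes no command before $t_1$, and it fits in the buffers if $t_2+j-s\le\Lambda$. It is *delivered* if it reaches the actuator in full by slot $t_1$. Otherwise it is dropped and has no effect.

In our protocols, at most one revision is pending at a time. The windows have a fixed length and move forward, and all timing depends causally on $Z$ alone. A slot is *active* if it lies in the window of a delivered revision.

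**Lemma 4.** Suppose that Assumption 1 holds. A protocol of this form is stabilizing if there are integers $d_0\ge0$, $d\ge1$ and a constant $K$ such that:

1. a delivery in slot $\tau$ makes all slots in $[\tau+d_0,\tau+d_0+d)$ active;
2. given $Z(0),\dots,Z(s)$, the probability of no delivery in slots $s+1,\dots,s+k$ is at most $Ke^{(\omega-qb)k}$, for all $s,k\ge0$;
3. $Ke^{-qb(d-1)}\le(1-e^{-\omega})^2$.

*Proof.* We use the fact that $(\mathsf E|\cdot|^q)^{\min\{1,1/q\}}$ is subadditive. Thus a series whose terms have geometrically decaying $q$th moments has a finite $q$th moment. The constants $C$ below may depend on the plant and the protocol, but not on time.

*Prediction errors.* In an inactive slot, $\boldsymbol\zeta(t)=\mathbf 0$. In an active slot, $\boldsymbol\zeta(t)$ comes from the last delivered revision with $t_1\le t$. That revision was prepared after slot $t-\Lambda$, and its commands before slot $t$ are the ones actually applied. With $\mathbf w(-1)=\mathbf x(0)$, we obtain

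$$
|\mathbf z(t)-\boldsymbol\zeta(t)|\le\sum_{k=0}^{t}|\mathbf A^k\mathbf w(t-1-k)|\ \mathbf 1\{Z(s)\in\mathcal O_s\text{ for }t-k\le s\le t-\Lambda\}.
$$

By (3), the independence of the noise and $\rho^q\sigma(\mathcal O_s)<1$, the right side has a $q$th moment bounded uniformly in $t$. Hence (14) takes the form

$$
\mathbf z(t+1)=\mathbf A_t\mathbf z(t)+\boldsymbol\xi(t), \tag{15}
$$

where $\mathbf A_t=\mathbf A\boldsymbol\Pi$ in active slots and $\mathbf A_t=\mathbf A$ otherwise. The term $\boldsymbol\xi(t)$ is a function of the noise and of $Z(0),\dots,Z(t)$, and $\sup_t\mathsf E|\boldsymbol\xi(t)|^q<\infty$.

*Cycle costs.* This step follows the cycle-cost idea of [5]. Fix $s<t$, and cut $[s,t]$ at the delivery times into cycles of lengths $\Delta_i\ge1$. By condition 1, the number $J$ of inactive slots strictly between $s$ and $t$ satisfies

$$
J\le d_0+d+\sum_i(\Delta_i-d)^+ .
$$

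Given the past at the start of a cycle, condition 2 gives $\mathsf{Prob}[\Delta_i=k]\le Ke^{(\omega-qb)(k-1)}$. This also holds for the cycle that is truncated at $t$. By condition 3, the conditional mean of $\exp\{qb(\Delta_i-d)^+-2\omega\Delta_i\}$ is therefore at most

$$
e^{-2\omega}+Ke^{-qb(d-1)}\sum_{k>d}e^{-\omega k}\le e^{-2\omega}+1-e^{-\omega}\le1 .
$$

Multiplying over the cycles yields $\mathsf E[e^{qbJ}\mid Z(0),\dots,Z(s)]\le Ce^{2\omega(t-s)}$. By Lemma 3 and $2\omega=q\eta/2$,

$$
\mathsf E\big[\|\mathbf A_{t-1}\cdots\mathbf A_{s+1}\|^q\mid Z(0),\dots,Z(s)\big]\le Ce^{-q\eta(t-s)/2}.
$$

Conditioning also on the noise does not change this bound. Unrolling (15) now shows that $\mathbf z(t)$ has a bounded $q$th moment. The same follows for $\boldsymbol\zeta(t)$, and then for $\mathbf u(t)$ and $\mathbf x(t)$ by (12) and (13). ∎

**Theorem 2.** Suppose that Assumption 1 holds, that the nonzero values of $N(t)$ and $B(t)$ are at least $\Lambda$, and that

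$$
\sigma(\mathcal O_p\cap\mathcal O_a)<\sigma . \tag{16}
$$

Let $\delta=\beta-\log\rho$. There is a network constant $D$ such that a stabilizing protocol exists whenever

$$
\Lambda\ge\ell(\beta)+D\log(2n+1/\delta).
$$

*Proof.* Take $b=\beta$. In every slot $s$ with $N(s)>0$, the controller prepares a revision with window $[s+d,s+3d)$, replacing any pending one. The revision waits in the controller's buffer. It is sent in slots $s,\dots,s+d$ until it is delivered or replaced, and is dropped after that. The protocol needs $\Lambda\ge3d+j$. A revision delivered in slot $\tau$ has $\tau-d\le s\le\tau$, so condition 1 of Lemma 4 holds with $d_0=d$.

Consider $k$ consecutive slots without a delivery. They begin with a run in $\mathcal O_p$, possibly empty. Once the processor is available, a revision is pending, and the chain must stay in $\mathcal O_a$ for as long as one is pending. This phase can end only through a drop, and the last $d$ slots up to a drop lie in $\mathcal O_p\cap\mathcal O_a$. The same description then applies again.

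Hence, for some $i\ge0$, the $k$ slots consist of $i+1$ pairs of runs, each pair being a run in $\mathcal O_p$ followed by a run in $\mathcal O_a$. These runs may be empty. Consecutive pairs are separated by exactly $d$ slots in $\mathcal O_p\cap\mathcal O_a$.

By (3) and (16), there are network constants $c\ge1$ and $\chi<1$ with the following properties. A run of length $l$ in $\mathcal O_p$ or in $\mathcal O_a$ has conditional probability at most $c(l+1)^S\sigma^l$. A separator has conditional probability at most $c(\chi\sigma)^d$. Put

$$
H=\sum_{l\ge0}c\,(l+1)^Se^{-\omega l}=O\big((1+1/\omega)^{S+1}\big).
$$

A union bound over $i$ and the run lengths shows that the probability of no delivery is at most

$$
(\sigma e^{\omega})^k\sum_{i\ge0}H^{2(i+1)}(c\chi^d)^i .
$$

If $cH^2\chi^d\le1/2$, condition 2 holds with $K=2H^2$. This inequality and condition 3 both hold for some $d=O(\log(2+1/\omega))$. Finally, $1/\omega\le(8/q)(1/\delta+n/\beta)$, which gives the stated length. ∎

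**Remark 2.** Theorems 1 and 2, together with (5), prove (1) for a single input and $\delta$ bounded away from zero. For several inputs, $\ell(I/q)$ replaces $qh/I$. Condition (16) holds whenever $\sigma(\mathcal O_p)\ne\sigma(\mathcal O_a)$. It also holds when the processor and the channels are driven by independent chains, since its left side is then $\sigma(\mathcal O_p)\sigma(\mathcal O_a)$.

**Remark 3.** The algorithm of [5] computes only after a fresh measurement, and it discards a sequence that it cannot start sending in the same slot. It therefore satisfies (4) with the larger set $\mathcal O_s\cup\mathcal O_p\cup\mathcal O_a$. When this set meets the hypothesis of Theorem 1, the theorem bounds the buffer length that this algorithm needs, whatever control law it uses.

### D. Numerical Example

Let the S-C channel, the processor and the C-A channel be independent on–off chains, each keeping its state with probability $0.8$. Suppose that an available resource handles a whole sequence. Consider a controllable single-input plant with $n$ eigenvalues of modulus $1.02$.

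Here $h\approx0.0198\,n$ and $I\approx0.2231$. Up to $O(\log n)$, the minimum length is about $0.177\,n$ for $q=2$ and $0.355\,n$ for $q=4$. Memoryless resources with the same availability of one half need only about $0.057\,n$ for $q=2$.

For the set in Remark 3, we group the states by whether one, two or three resources are off. The resulting submatrix is

$$
\begin{bmatrix}0.576&0.264&0.032\\0.264&0.576&0.128\\0.096&0.384&0.512\end{bmatrix},
$$

with spectral radius approximately $0.9356$. For $q=2$, the algorithm of [5] thus needs a length of at least $0.59\,n-O(\log n)$. For large $n$, this is more than three times the minimum.

## IV. Bounded Rates and Nonlinear Plants

In Theorem 2, the packet size grows with the buffer. We now let a sequence be computed and sent over several slots. The actuator collects the fragments in a separate reassembly register and loads its buffer only when the sequence is complete. Each command still concerns one of the next $\Lambda$ slots, so (4) and Theorem 1 remain valid. Condition (16) is not needed here.

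**Theorem 3.** Suppose that Assumption 1 holds and that reassembly is allowed. Let $0<\epsilon<1$, and suppose that $b=(1-\epsilon)\beta>\log\rho$. There are constants $\nu$ and $D$, depending only on $\mathbf P$, the outage sets, $q$ and $\epsilon$, with the following property. If the nonzero values of $N(t)$ and $B(t)$ are at least $\nu$, then a stabilizing protocol exists whenever

$$
\Lambda\ge(1+\epsilon)\,\ell(b)+D\log\Big(2n+\frac1{b-\log\rho}\Big).
$$

*Proof.* See Appendix B. ∎

For a single input, the leading term is $\frac{1+\epsilon}{1-\epsilon}\cdot\frac{qh}{I}$.

The lower bound also constrains nonlinear plants.

**Corollary 1.** Consider $\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t))$, where $f(\mathbf 0,\mathbf 0)=\mathbf 0$ and $f$ is differentiable at the origin. Suppose that its linearization satisfies Assumption 1. If a deterministic protocol achieves

$$
\sup_t\mathsf E\big[|\mathbf x(t)|^q+|\mathbf u(t)|^q\big]\le C|\mathbf x(0)|^q
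$$

for all sufficiently small $\mathbf x(0)$, then $\Lambda>\ell(\beta)-D\log2n$. Here $\ell$ and $n$ refer to the unstable part of the linearization, and $D$ is as in Theorem 1.

*Proof.* Suppose not. Let $\mathbf x_0$ be the initial state that Theorem 1 gives for the noise-free linearization, and start the nonlinear plant at $\mathbf x_0/k$. Along each finite network path of positive probability, $k\mathbf x(t)$ and $k\mathbf u(t)$ stay bounded as $k\to\infty$. A diagonal subsequence converges on all such paths. The limit is causal, obeys the linearized dynamics and (4), starts at $\mathbf x_0$, and has a bounded $q$th moment. This contradicts Theorem 1. ∎

## V. Conclusions

Under the assumptions of Theorem 2, the minimum buffer length for a linear plant equals the critical horizon $\ell(I/q)$ up to a logarithmic term. For a single input, each buffer entry compensates for $I/q$ nats of plant entropy. This length is attained by sequences whose tails prepare the plant for an outage, and which wait in the controller's buffer for the channel.

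We have not optimized the logarithmic term, which may dominate for small plants. It remains open whether the leading term changes when only one command can be computed or sent per slot. For nonlinear plants, we have proved only the lower bound.

## Appendix

### A. Proof of Lemma 1

Suppose that $\mathbf X\succeq0$ has an $\mathbf A$-invariant kernel $\mathcal W\ne\mathbb R^n$. Then $\mathbf X$ and $\mathcal R(\mathbf X)$ define forms on $\mathbb R^n/\mathcal W$. Choose an $\mathbf X$-orthonormal basis of the quotient that begins with a basis of the image of $\mathcal K_j$. In this basis, the form $p|\cdot|^2_{\mathbf X}+(1-p)\operatorname{dist}_{\mathbf X}(\cdot,\mathcal K_j)^2$ is diagonal. It has $r_j(\mathcal W)$ entries equal to $p$, and the others equal one. Thus, on the quotient,

$$
\det\mathcal R(\mathbf X)=e^{2h(\mathcal W)}p^{\,r_j(\mathcal W)}\det\mathbf X. \tag{17}
$$

The map $\mathcal R$ is monotone, is continuous on positive definite matrices, and satisfies $0\preceq\mathcal R(\mathbf X)\preceq\mathbf A^\top\mathbf X\mathbf A$. For $\epsilon>0$, the map

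$$
\mathbf X\mapsto\frac{\mathcal R(\mathbf X)+\epsilon\mathbf I}{\operatorname{tr}(\mathcal R(\mathbf X)+\epsilon\mathbf I)}
$$

sends the compact convex set $\{\operatorname{tr}\mathbf X=1,\ \mathbf X\succeq\epsilon(\|\mathbf A\|_2^2+n\epsilon)^{-1}\mathbf I\}$ into itself. Brouwer's theorem gives $\mathbf X_\epsilon\succ0$ of trace one and $\theta_\epsilon\le\|\mathbf A\|_2^2+n\epsilon$ with

$$
\mathcal R(\mathbf X_\epsilon)+\epsilon\mathbf I=\theta_\epsilon\mathbf X_\epsilon. \tag{18}
$$

For any $\mathcal W$, let $\mathbf Y$ be the form $\operatorname{dist}_{\mathbf X_\epsilon}(\cdot,\mathcal W)^2$. Then $\mathcal R(\mathbf Y)\preceq\mathcal R(\mathbf X_\epsilon)\preceq\theta_\epsilon\mathbf X_\epsilon$. The form $\mathcal R(\mathbf Y)$ is constant on cosets of $\mathcal W$, so minimizing over each coset gives $\mathcal R(\mathbf Y)\preceq\theta_\epsilon\mathbf Y$. Applying (17) for every $\mathcal W$ shows that $\theta_\epsilon\ge\theta$.

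Let $(\theta_\epsilon,\mathbf X_\epsilon)\to(\theta_0,\mathbf X)$ along a sequence $\epsilon\to0$. For each $\mathbf y$, the quantity $\mathbf y^\top\mathcal R(\mathbf X)\mathbf y$ is an infimum of linear functions of $\mathbf X$, and is therefore upper semicontinuous. Hence (18) gives

$$
\mathbf A^\top\mathbf X\mathbf A\succeq\mathcal R(\mathbf X)\succeq\theta_0\mathbf X,\qquad\theta_0\ge\theta>0 .
$$

It follows that $\mathbf A^{-1}\ker\mathbf X\subseteq\ker\mathbf X$. The two spaces have equal dimension, so $\ker\mathbf X$ is $\mathbf A$-invariant. Applying (17) with $\mathcal W=\ker\mathbf X$ gives $\theta_0\le\theta$.

Thus $\theta_0=\theta$, and $\mathbf X$ proves (b). For small $\epsilon$ in the sequence, $\theta_\epsilon<\theta'$, and $\mathbf X_\epsilon$ proves (a). ∎

### B. Proof of Theorem 3

Use $j$, $\eta$ and $\omega$ from Section III-C with the given $b$, and write $\ell=\ell(b)$. Divide time into frames of length

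$$
T=\Big\lceil\frac{\epsilon\ell}{4}+D_1\log\Big(2n+\frac1{b-\log\rho}\Big)\Big\rceil,
$$

where $D_1$ is chosen below.

In each frame, the controller works on one revision, based on its information at the start of the frame. The window consists of the $d=3T$ slots that follow the frame. The required buffer length is $\Lambda_0=4T+\ell+1$, which is within the stated bound for a suitable $D$.

If the revision is computed and transferred within the frame, we date its delivery at the last slot of the frame. Otherwise it is dropped. Condition 1 of Lemma 4 then holds with $d_0=1$.

Let $Q=\lceil\Lambda_0/\nu\rceil$. Mark the first $Q$ slots of the frame that lie outside $\mathcal O_p$, and then the next $Q$ slots that lie outside $\mathcal O_a$. The frame succeeds if all $2Q$ marks are placed. If only $i<2Q$ are placed, the other slots form at most $i+1$ runs. Each run lies in $\mathcal O_p$ or in $\mathcal O_a$, as determined by the number of marks before it.

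Put $\sigma_1=\sigma^{1-\epsilon/2}$, so that $\sigma<\sigma_1<e^{-qb}$. By (3), a run of length $l$ has conditional probability at most $c\sigma_1^l$ for some $c\ge1$. Suppose that $Q\le\kappa T$ with $\kappa\le1/4$. Given the past, the probability that a frame fails is then at most

$$
\sum_{i<2Q}\binom Ti c^{\,i+1}\sigma_1^{T-i}\le\Big(\sigma_1\,e^{H_2(2\kappa)}(c/\sigma_1)^{2\kappa}\Big)^T,
$$

where $H_2$ is the binary entropy in nats. Fix $\kappa$ so small that the right side is at most $e^{-qbT}$.

Since $\Lambda_0\le(5+4/\epsilon)T$, the choices $\nu=\lceil2(5+4/\epsilon)/\kappa\rceil$ and $D_1\ge2/(\kappa\log2)$ ensure that $Q\le\kappa T$.

Any $k$ consecutive slots contain at least $k/T-2$ complete frames. Hence condition 2 holds with $K=e^{2qbT}$. Condition 3 becomes $e^{-qb(T-1)}\le(1-e^{-\omega})^2$. Since

$$
\frac1\omega\le\frac8q\Big(\frac1{b-\log\rho}+\frac nb\Big),
$$

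this holds for a sufficiently large $D_1$ that does not depend on the plant. Lemma 4 completes the proof. ∎

## References

[1] D. E. Quevedo, J. Østergaard, and D. Nešić, "Packetized predictive control of stochastic systems over bit-rate limited channels with packet loss," *IEEE Trans. Autom. Control*, vol. 56, no. 12, pp. 2854–2868, 2011.

[2] D. E. Quevedo and D. Nešić, "Robust stability of packetized predictive control of nonlinear systems with disturbances and Markovian packet losses," *Automatica*, vol. 48, no. 8, pp. 1803–1811, 2012.

[3] D. E. Quevedo and V. Gupta, "Sequence-based anytime control," *IEEE Trans. Autom. Control*, vol. 58, no. 2, pp. 377–390, 2013.

[4] D. E. Quevedo, W.-J. Ma, and V. Gupta, "Anytime control using input sequences with Markovian processor availability," *IEEE Trans. Autom. Control*, vol. 60, no. 2, pp. 515–521, 2015.

[5] W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Anytime control under practical communication model," arXiv:2012.00962, 2020.

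[6] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, no. 3, pp. 237–249, 2005.

[7] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, no. 1, pp. 163–187, 2007.

[8] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," arXiv:2104.04181, 2021.

[9] V. Gupta, B. Sinopoli, S. Adlakha, A. Goldsmith, and R. M. Murray, "Receding horizon networked control," in *Proc. Allerton Conf.*, 2006.

[10] J. Fischer, A. Hekler, M. Dolgov, and U. D. Hanebeck, "Optimal sequence-based LQG control over TCP-like networks subject to random transmission delays and packet losses," arXiv:1211.3020, 2012.

[11] J. Fischer, M. Dolgov, and U. D. Hanebeck, "On stability of sequence-based LQG control," in *Proc. IEEE CDC*, 2013.

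[12] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[13] O. Akbarzadeh, M. Ashoori, M. H. Mamduhi, and A. Lavaei, "Safe packetized control for stochastic constrained networked systems," arXiv:2606.24148, 2026.

[14] A. Mingoia, M. Pezzutto, F. S. Barbosa, and D. Umsonst, "Bandwidth reduction methods for packetized MPC over lossy networks," arXiv:2604.08270, 2026.

[15] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 413–436, 2004.

[16] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[17] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, no. 4, pp. 869–879, 1982.
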